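# When the Fused Lasso Finds Every Jump of an $L_0$-Segmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a sequence is segmented by minimizing half the squared error plus a penalty $\gamma$ per jump. We show that, for any data, every jump of an optimal segmentation is also a jump, of the same sign, of the Fused Lasso Signal Approximator at any tuning parameter below $(\sqrt2-1)\sqrt\gamma$. The constant cannot be increased. More generally, we determine the sharp threshold for every concave nondecreasing penalty on the jump sizes, including the $L_q$, MCP, and SCAD penalties. One linear-time convex fit is therefore an exact screening rule for these nonconvex problems. As an application, for a signal of length $N$ with $K$ constant segments, independent standard Gaussian noise, and $\gamma\ge c_0\log N$ with $c_0>1/2$ fixed, an optimal segmentation can be found in $O(N+K^2\log^4N)$ expected operations.

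**Key Words:** Changepoints; Nonconvex penalty; Potts model; Safe screening; Total variation denoising.

## 1. INTRODUCTION

Given real observations $y_1,\dots,y_N$, the Fused Lasso Signal Approximator (FLSA) of Friedman et al. (2007), without its sparsity term, is the minimizer $u^\lambda$ of

$$\frac12\sum_{k=1}^N(y_k-u_k)^2+\lambda\sum_{k=1}^{N-1}|u_{k+1}-u_k|.\tag{1}$$

It belongs to the family of criteria

$$F_\rho(\beta;y)=\frac12\sum_{k=1}^N(y_k-\beta_k)^2+\sum_{k=1}^{N-1}\rho(|\beta_{k+1}-\beta_k|).\tag{2}$$

The choice $\rho(x)=\gamma1\{x>0\}$ gives $L_0$-segmentation. Johnson (2013) solved both problems by one dynamic programming recursion. His algorithm is linear in the worst case for the FLSA, but not for segmentation.

The shared recursion raises a question about the solutions themselves. If the FLSA fuses two neighboring observations, must an optimal segmentation fuse them too? The FLSA is known to produce spurious jumps (Johnson 2013; Rojas and Wahlberg 2014). We ask when it can be trusted not to miss any.

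Harchaoui and Lévy-Leduc (2010) proposed restricting a least squares segmentation to the jumps of the FLSA. The theory for such screening assumes a stochastic model and places an FLSA jump near each true change with high probability (Lin et al. 2016; Zhang 2019). It does not say that the restricted optimum is the true optimum. A deterministic link is known for segmentation with two prescribed levels, which is solved by thresholding a total variation fit (Chambolle 2005). Cai et al. (2019) used this link to obtain partial minimizers when the levels are unknown, with a modified criterion when there are more than two.

We give a complete answer for global minimizers of (2) with concave $\rho$, apart from the threshold value itself. Below an explicit threshold the FLSA misses no jump on any dataset, and above it there are data on which it does. When $\rho$ is linear, the result reduces to the fusion property: fused segments stay fused as $\lambda$ grows (Friedman et al. 2007). The general result says how far that property survives a change in the shape of the penalty.

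Section 2 states the threshold and evaluates it for common penalties. Section 3 treats variations of the segmentation problem. Section 4 bounds the number of surviving locations and the resulting running time, and Section 5 concludes. All proofs are in the Appendix.

## 2. THE THRESHOLD FOR A CONCAVE PENALTY

A *penalty* is a concave nondecreasing function $\rho:[0,\infty)\to[0,\infty)$ with $\rho(0)=0$. It may be discontinuous at zero. Penalties are subadditive and lower semicontinuous, so (2) has a global minimizer. We call any global minimizer a *$\rho$-fit* of $y$.

A sequence $\beta$ *jumps at $k$* if $\beta_{k+1}\ne\beta_k$. Let $S(\beta)$ be the set of its jump locations, each recorded with its sign. Its *segments* are the maximal intervals on which it is constant. A segment is *extreme* if it lies above all neighboring segments or below all of them; the first and last segments are always extreme. Let $\ell(\beta)$ be the length of the shortest extreme segment.

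For a penalty $\rho$, real numbers $n>0$ and $g\ge0$, and an integer $L\ge1$, define

$$T_n(g)=\inf_{x>0}\left\{\frac{\rho(x)+g}{x}+\frac{nx}{2}\right\},\qquad s=\lim_{x\to\infty}\frac{\rho(x)}x,\tag{3}$$

$$H_L=\min\Big\{T_{L/2}(0),\ \inf_{g\ge0}\big[(L+1)T_L(g)-L\,T_{L+1}(g)\big]\Big\},\qquad \Lambda_L=\frac{s+H_L}{2}.\tag{4}$$

**Theorem 1.** Let $\rho$ be a penalty and $L\ge1$ an integer.

(a) If $0\le\lambda<\Lambda_L$, then for every $y$, every $\rho$-fit $\beta$ with $\ell(\beta)\ge L$ satisfies $S(\beta)\subseteq S(u^\lambda)$.

(b) If $\lambda>\Lambda_L$, there is a sequence $y$ for which every $\rho$-fit has $\ell(\beta)\ge L$ and jumps at a location where $u^\lambda$ does not.

For $L=1$ the length condition is empty. Thus one may run Johnson's linear-time algorithm at any $\lambda<\Lambda_1$, pool the observations that it fuses, and minimize (2) over the pooled data. No global minimizer is lost.

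The number $\theta=T_1(0)$ is the threshold of the scalar thresholding rule associated with $\rho$. It determines $\Lambda_1$ up to a universal factor.

**Corollary 1.** Every penalty satisfies $(1-2^{-1/2})\theta\le\Lambda_1\le\theta$. The $L_0$ penalty attains the lower bound and the $L_1$ penalty attains the upper bound. The values in Table 1 hold, and for the $L_0$ penalty

$$\Lambda_L=\Big(L+1-\sqrt{L(L+1)}\Big)\sqrt{\gamma L/2}\ >\ \sqrt{\gamma L/8}.\tag{5}$$

*Table 1. Sharp thresholds with no condition on segment lengths*

| Penalty | $\Lambda_1$ |
|---|---|
| $\gamma1\{x>0\}$ | $(\sqrt2-1)\sqrt\gamma$ |
| $\lambda_0x$ | $\lambda_0$ |
| $\lambda_0x+\gamma1\{x>0\}$ | $\lambda_0+(\sqrt2-1)\sqrt\gamma$ |
| $\gamma x^q$, $0<q<1$ | $\big(1-2^{-1/(2-q)}\big)\frac{2-q}{2-2q}\,[2\gamma(1-q)]^{1/(2-q)}$ |
| MCP or SCAD, level $\lambda_0$, shape $\tau\ge2$ | $\lambda_0/2$ |

Here MCP has $\rho'(x)=(\lambda_0-x/\tau)_+$, and SCAD has $\rho'(x)=\min\{\lambda_0,(\tau\lambda_0-x)_+/(\tau-1)\}$.

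The constant $\sqrt2-1$ can be seen in a small example. Take $\gamma=1/2$ and

$$y=(B,\ 0,\ 2-\sqrt2,\ 1,1,\dots,1),$$

with $B$ large. As the final run grows, three segmentations approach a tie: jump after the second observation, jump after the third, or do neither. A small perturbation makes the first choice optimal. In the FLSA, the second observation is pulled upward by both neighbors, and it fuses with the third at $2\lambda=2-\sqrt2$.

The proof of Theorem 1 uses two lemmas. Write $\bar y_P$ for the mean of $y$ on an interval $P$.

**Lemma 1.** Let a $\rho$-fit jump at $k$ from $a$ up to $c$. If it is constant on $P=[i,k]$ and on $Q=[k+1,j]$, then $\bar y_P<(a+c)/2<\bar y_Q$. Consequently, every $\rho$-fit satisfies $S(\beta)\subseteq S(y)$.

For the $L_0$ penalty, this is essentially the pruning condition of Tatti (2013); see also Romano et al. (2026). That condition refers to the neighboring segments of a candidate solution, so it is applied during the dynamic program. Theorem 1 can be applied beforehand.

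**Lemma 2.** For $t\ge0$, the fits of $y$ under the penalty $\rho(x)+tx$ are exactly the $\rho$-fits of $u^t$.

For example, the combined $L_0+L_1$ problem is solved by running Johnson's two algorithms in succession. The lemma follows the pattern of the decompositions of Friedman et al. (2007) and Yu (2013). For linear $\rho$ it is the known semigroup property of the FLSA (Steidl et al. 2004).

## 3. SEGMENTATION

Johnson (2013) also considered a prescribed number of jumps and exponential family likelihoods. A best $M$-jump segmentation need not be optimal for any $\gamma$, so Theorem 1 does not cover it directly. Let $E_M$ be the least value of $\frac12\|y-\beta\|^2$ over sequences with at most $M$ jumps.

**Proposition 1.**

(a) Let $\beta$ attain $E_M$, and suppose $\gamma:=E_{M-1}-E_M>0$. Then $S(\beta)\subseteq S(u^\lambda)$ for all $\lambda$ below the threshold (5) with $L=\ell(\beta)$.

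(b) Suppose both segments adjacent to one jump of an $L_0$-fit have length at least $L$. Then $u^\lambda$ has a jump there, of the same sign, for all $\lambda<\sqrt{\gamma L/8}$.

(c) Let $\mathcal B\subset\mathbb R$ have diameter $D\in(0,\infty)$, and let $A$ be a real function on $\mathcal B$. If $\beta$ is the unique minimizer over $\mathcal B^N$ of
$$\sum_k\{A(\beta_k)-y_k\beta_k\}+\gamma|S(\beta)|,$$
then $S(\beta)\subseteq S(u^\lambda)$ for all $\lambda<\gamma/(2D)$.

When $E_{M-1}-E_M$ and $\ell(\beta)$ are both of order $N$, so is the threshold in (a). The FLSA at a conventional value such as $\lambda\asymp\sqrt N$ then jumps exactly at each least squares location. Its "rounded edges," in Johnson's phrase, contain the least squares answer.

Part (c) covers Poisson and binomial segmentation with a bounded natural parameter. It also covers unique Viterbi paths of finite hidden Markov models with such emissions, a uniform initial law, and a common switching cost. The same squared error fit $u^\lambda$ screens all of these models.

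## 4. RUNNING TIMES

The preceding results make no assumption on the data. To measure how much is screened out, we now suppose that

$$y_k=\mu_k+\varepsilon_k,\qquad \mu\text{ has }K\text{ segments},\qquad \varepsilon_k\text{ iid standard normal}.\tag{6}$$

The spacings and sizes of the jumps of $\mu$ are arbitrary.

**Theorem 2.** There is an absolute constant $C$ such that, under (6) and for $\lambda\ge1$,
$$\mathbb E|S(u^\lambda)|\le C\,(N/\lambda^2+K)\log(2\lambda).$$

With $\gamma=\log N$ and $K\le N/\log N$, a single safe pass therefore leaves an expected fraction $O(\log\log N/\log N)$ of the locations. Proposition 1(b) permits a much larger $\lambda$ wherever short segments can be ruled out. We rule them out with a multiresolution test in the style of Davies and Kovac (2001), applied to a sparse family of intervals as in Arias-Castro, Donoho, and Huo (2005).

Fix $c_0>1/2$. Choose positive constants with $1/(2c_0)<\alpha_0^2<\alpha^2<1$, and an integer $p>8$ with $\alpha_0/(1-\sqrt{8/p})\le\alpha$. The *test intervals* are the sets $(i2^j,i'2^j]\subseteq(0,N]$, where $i,i',j$ are nonnegative integers and $0<i'-i\le p$. There are at most $2pN$ of them. An interval $I$ is *quiet* if some $\nu\in\mathbb R$ satisfies

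$$\sqrt{|J|}\,|\bar y_J-\nu|\le\alpha_0\sqrt{2\gamma}\quad\text{for every test interval }J\subseteq I.\tag{7}$$

**Lemma 3.** There is an explicit $\delta=\delta(\alpha)>0$ with the following property. If $(k_0,k_1]$ is quiet and an $L_0$-fit jumps at $k$, where $k_0<k<k_1$, then $u^\lambda$ jumps at $k$ whenever $\lambda^2\le\delta\gamma\min\{k-k_0,k_1-k\}$.

**Algorithm 1** Segmentation by repeated FLSA screening.

1. From left to right, cut $(0,N]$ greedily into longest quiet intervals. Let $d(k)$ be the distance from $k$ to the nearest cut, counting $0$ and $N$ as cuts.
2. For $j=0,\dots,\lfloor\log_2N\rfloor$, compute the FLSA at $\lambda_j=\sqrt{\delta\gamma2^j}$. For $j\ge1$, first pool the observations fused at $\lambda_{j-1}$.
3. Keep location $k$ if $d(k)=0$, or if $u^{\lambda_j}$ jumps at $k$ for $j=\lfloor\log_2d(k)\rfloor$.
4. Run the quadratic-time recursion of Jackson et al. (2005), allowing jumps only at the kept locations.

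We count arithmetic operations, comparisons, and square roots at unit cost.

**Theorem 3.** Algorithm 1 returns an optimal $L_0$-segmentation for every input. Under (6), if $\gamma\ge c_0\log N$, its expected cost is $O(N+K^2\log^4N)$, with a constant depending only on $c_0$.

The cost is linear for $K\le\sqrt N/\log^2N$. This includes the setting of Johnson's timing experiments, where $K$ is fixed and $\gamma=\log N$. The linear expected bound of Killick, Fearnhead, and Eckley (2012) concerns a number of changes proportional to $N$. With few changes, functional and geometric pruning (Maidstone et al. 2017; Romano et al. 2026) are observed to keep about $\log N$ candidates per step. We know of no earlier linear bound in that regime.

## 5. CONCLUSIONS

Below the threshold (4), a concave-penalized least squares fit is obtained by merging segments of the FLSA and refitting their levels. No jump needs to be moved or added. Relative to its scalar threshold, the $L_0$ penalty is the hardest concave penalty to screen.

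The rules in Table 1 have explicit sharp constants and need only existing software. Algorithm 1 is a theoretical construction: its constant $\delta$ is very conservative, and we make no claim about its practical speed. Our proofs use the ordering of a chain and do not address trees or vector observations.

## APPENDIX: PROOFS

We use the standard optimality conditions for (1). A sequence $u$ equals $u^\lambda$ if and only if the sums $z_k=\sum_{t\le k}(u_t-y_t)$ satisfy

$$z_0=z_N=0,\qquad |z_k|\le\lambda,\qquad z_k=\lambda\,\mathrm{sign}(u_{k+1}-u_k)\ \text{ at every jump of }u.\tag{A.1}$$

Negating the data exchanges upward and downward jumps. The *mirror* map $y_t\mapsto-y_{N+1-t}$ preserves upward jumps and exchanges their two sides.

### A.1 Proofs of Lemmas 1 and 2

For Lemma 1, put $\Delta=c-a$ and $m=(a+c)/2$. Let $R$ be the segment containing $k+1$, and let $f(x)$ be the criterion when the value on $R$ is replaced by $x$. Near $c$, the function $f(x)-|R|x^2/2$ is concave. Since $f(c+\eta)\ge f(c)$, it follows that $f(c-\eta)\le f(c)+|R|\eta^2$ for small $\eta>0$.

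Now give $P$ the value $c-\eta$ as well. This removes a jump of size $\Delta-\eta$ and changes the difference at $i-1$, if there is one, by the same amount. By subadditivity the penalty does not increase. The loss changes by
$$|P|(\Delta-\eta)(m-\bar y_P-\eta/2).$$
If $\bar y_P\ge m$, the total change is negative for small $\eta$, a contradiction. Mirroring gives $\bar y_Q>m$. Taking $P$ and $Q$ to be singletons gives $S(\beta)\subseteq S(y)$. ∎

For Lemma 2, let $z$ correspond to $u^t$. Summation by parts gives
$$F_{\rho+tx}(\beta;y)=F_\rho(\beta;u^t)+\sum_k\big\{t|\beta_{k+1}-\beta_k|-z_k(\beta_{k+1}-\beta_k)\big\}+\text{const}.$$
The sum is nonnegative by (A.1). By Lemma 1, it vanishes at every $\rho$-fit of $u^t$. The two criteria therefore have the same minimizers. ∎

### A.2 Proof of Theorem 1(a)

If $\lambda\le s$, then $\rho(x)-\lambda x$ is a penalty, and the two lemmas give the result. If $\lambda>s$, Lemma 2 lets us replace $(y,\rho,\lambda)$ by $(u^s,\rho-sx,\lambda-s)$. This lowers $H_L$ by $s$. We may therefore assume that
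$$h:=2\lambda<H_L.$$

**Setup.** Write $u=u^\lambda$ and suppose the inclusion fails. After negating if necessary, $\beta$ jumps upward at a location where $u$ does not. Let $[l,r]$ be the maximal interval around this location on which $u$ is nonincreasing. Then $z_{l-1}=\lambda$ if $l>1$, and $z_r=\lambda$ if $r<N$.

For any upward jump of $\beta$ at $k\in[l,r-1]$, write
$$a=\beta_k,\quad c=\beta_{k+1},\quad \Delta=c-a,\quad m=\frac{a+c}2,\quad b=b_k=\frac{u_k+u_{k+1}}2.$$
The numbers $b_k$ are nonincreasing in $k$. Let $P$ and $R$ be the segments of $\beta$ to the left and right of the jump. Let $a^-$ be the value preceding $P$, or $+\infty$ if there is none. Let $c^+$ be the value following $R$, or $-\infty$ if there is none.

Call $P$ *cut* if $l\in P$ and $l>1$. Call $R$ *cut* if $r\in R$ and $r<N$. An uncut segment lies inside $[l,r]$. For $l\le i\le k$,

$$\sum_{t=i}^k(b-y_t)\le z_k-z_{i-1}\le h,\tag{A.2}$$

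and the middle term is at most zero when $i=l>1$. Lemma 1 and mirroring give

$$P\text{ cut}\ \Rightarrow\ b\le\bar y_{[l,k]}<m,\qquad R\text{ cut}\ \Rightarrow\ b\ge\bar y_{[k+1,r]}>m.\tag{A.3}$$

Suppose $P$ is uncut and extreme, so that $|P|\ge L$. By (A.2), raising its value to $x\in[a,2b-a]$ changes the loss by

$$(x-a)\Big[\sum_{t\in P}(b-y_t)-|P|\Big(b-\frac{x+a}2\Big)\Big]\le(x-a)\Big[h-L\Big(b-\frac{x+a}2\Big)\Big].\tag{A.4}$$

**Step 1: if $P$ is uncut and extreme, then $b<\min\{a^-,c\}$.** Otherwise raise $P$ to $x=\min\{a^-,c\}\le b$, and put $\xi=x-a>0$. A jump of size $\xi$ disappears and no jump grows. Optimality and (A.4) give $\rho(\xi)\le h\xi-L\xi^2/2$. Hence $h\ge T_L(0)\ge T_{L/2}(0)\ge H_L$, a contradiction.

**Step 2: every upward jump in $[l,r-1]$ has $a<b<c$.** Suppose some such jump has $b\ge c$, and take the leftmost. By (A.3), $P$ is uncut. An upward jump at the left end of $P$ would lie in $[l,r-1]$ and have the same property, so there is none. Thus $P$ is extreme, contradicting Step 1. Mirroring gives $b>a$.

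Since $b_k$ is nonincreasing, two consecutive jumps in $[l,r-1]$ cannot both be upward. An uncut $P$ is therefore extreme, and it has $a^->b$ by Step 1. Likewise, an uncut $R$ is extreme and has $c^+<b$.

Now fix one upward jump. By (A.3), its two segments cannot both be cut.

**Step 3: neither segment is cut.** Give both $P$ and $R$ the value $b$. The jump of size $\Delta$ disappears and no jump grows. By (A.4) and its mirror image,
$$\rho(\Delta)\le h\Delta-\frac L2\big\{(b-a)^2+(c-b)^2\big\}\le h\Delta-\frac{L\Delta^2}4.$$
Thus $h\ge T_{L/2}(0)\ge H_L$, a contradiction.

**Step 4: exactly one segment is cut.** By mirroring, assume it is $R$. Put
$$Q=[k+1,r],\qquad v=c-b,\qquad V=h+Lv,\qquad G(\xi)=V\xi-\frac{L\xi^2}2-\rho(\xi).$$
Step 2 and (A.3) give $0<v<\Delta/2$ and $\bar y_Q\le b$.

Let $\xi\in[0,\Delta]$ and $x=c-\xi$. Then $a\le x<2b-a<2a^--a$, so moving $P$ to $x$ does not enlarge the jump on its left. The bound in (A.4) equals $V(\Delta-\xi)-L(\Delta^2-\xi^2)/2$. Comparing $\beta$ with this modification gives

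$$G(\Delta)-G(\xi)\ge0.\tag{A.5}$$

Next move both $P$ and $Q$ to $x$. The jump at $k$ disappears, and the penalty at $r$ grows by at most $\rho(\xi)$. The loss on $Q$ changes by at most $|Q|(\xi^2/2-v\xi)$. Hence

$$G(\Delta)-G(\xi)+|Q|(\xi^2/2-v\xi)\ge0.\tag{A.6}$$

A convex combination of (A.5) and (A.6) shows that (A.6) also holds with $|Q|$ replaced by $1$.

By (A.5), the maximum $g$ of $G$ over $[0,\infty)$ is attained at some $\xi\ge\Delta$, and $g\ge G(0)=0$. Evaluating (3) at this point gives $V\ge T_L(g)$. Moreover,
$$G(\xi)+v\xi-\xi^2/2\le g\qquad\text{for all }\xi>0.$$
For $\xi\le\Delta$ this was just shown. For $\xi>\Delta$ it holds because $\xi>2v$. Dividing by $\xi$ gives $V+v\le T_{L+1}(g)$. Consequently,
$$h=(L+1)V-L(V+v)\ge(L+1)T_L(g)-L\,T_{L+1}(g)\ge H_L,$$
the final contradiction. ∎

### A.3 Proof of Theorem 1(b)

First suppose $s=0$, so that $2\lambda>H_L$. We construct data with four constant blocks, depending on a large integer $B$. There is one construction for each term of the minimum in (4).

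**Case I: $2\lambda>T_{L/2}(0)$.** Put $v=2\lambda/L$. Use the values $B,-v,v,-B$, each repeated $L$ times, and define
$$\Psi(x_1,x_2)=\frac L2(x_1+v)^2+\frac L2(x_2-v)^2+\rho(|x_1-x_2|).$$
On the diagonal, $\Psi$ is least at $(0,0)$. The difference
$$\Psi(-\xi/2,\xi/2)-\Psi(0,0)=\rho(\xi)+L\xi^2/4-2\lambda\xi$$
is negative for some $\xi>0$. So no minimizer of $\Psi$ lies on the diagonal.

**Case II: $2\lambda>(L+1)T_L(g)-L\,T_{L+1}(g)$ for some $g\ge0$.** Each $T_n$ is a nondecreasing infimum of affine functions, hence continuous on $[0,\infty)$. We may therefore take $g>0$. The infima in (3) are then attained, which gives
$$T_L(g)<T_{L+1}(g)<\frac{L+1}{L}T_L(g).$$
Put $V=T_L(g)$ and $v=T_{L+1}(g')-V$, where $g'\in(0,g)$ is so close to $g$ that $v>0$ and $0<V-Lv<2\lambda$.

Use the values $B,-V/L,-v,0$ with lengths $L,L,1,B$, and define
$$\Psi(x_1,x_2)=\frac L2(x_1+V/L)^2+\frac12(x_2+v)^2+\rho(|x_1-x_2|)+\rho(|x_2|).$$
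Since $V=T_L(g)$, some $\xi>0$ has $\Psi(-\xi,0)=\Psi(0,0)-g$. Since $V+v=T_{L+1}(g')$, every real $x$ has $\Psi(x,x)\ge\Psi(0,0)-g'$. Again no minimizer lies on the diagonal.

**The $\rho$-fits separate the middle blocks.** By Lemma 1, every fit is constant on each block. Let $(x_1,x_2)$ denote the two middle values, and put $w=2$ in Case I and $w=1$ in Case II. Because $s=0$, we have $\rho(B+O(1))-\rho(B)\to0$. Fixing $(x_1,x_2)$ and fitting the outer blocks exactly thus gives $F_\rho-w\rho(B)\to\Psi(x_1,x_2)$.

Subadditivity and the at most linear growth of $\rho$ give
$$F_\rho(\beta;y)-w\rho(B)\ge\tfrac12\|y-\beta\|^2-C(1+\|y-\beta\|),$$
with $C$ independent of $B$. The residual norms of the fits therefore stay bounded. In Case II, this forces the value on the last block to tend to zero. By lower semicontinuity, every limit point of the fitted pairs $(x_1,x_2)$ minimizes $\Psi$. For large $B$, every fit therefore has $x_1\ne x_2$.

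In both cases $\ell(y)\ge L$. Since $S(\beta)\subseteq S(y)$, each extreme segment of $\beta$ contains an extreme segment of $y$. Hence $\ell(\beta)\ge L$.

**The FLSA does not separate them.** It too is constant on the blocks. Since $|u_k-y_k|\le2\lambda$, for large $B$ it keeps the downward jumps next to $\pm B$, where $z=-\lambda$. A jump between the middle blocks would be upward by Lemma 1, with $z=\lambda$. In Case I, (A.1) would then give both blocks the value $0$. In Case II, the second block would have value $(2\lambda-V)/L>-v$, and the third would have value at most $-v$. Both contradict an upward jump.

**General $s$.** Let $y'$ be the example for $(\rho-sx,\lambda-s)$. Put $z_0=z_N=0$ and $z_k=s\,\mathrm{sign}(y'_{k+1}-y'_k)$, and set $y_k=y'_k-z_k+z_{k-1}$. By (A.1), the FLSA of $y$ at $s$ is $y'$. Lemma 2 transfers the example to $y$. ∎

### A.4 Proof of Corollary 1

For $n'\ge n$, substitute $x\sqrt{n/n'}$ for $x$ in (3). Monotonicity of $\rho$ alone gives

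$$T_{n'}(g)\le\sqrt{n'/n}\;T_n(g).\tag{A.7}$$

Put $\kappa_L=L+1-\sqrt{L(L+1)}$, which lies in $(1/2,2-\sqrt2]$. By (A.7), both terms in (4) are at least $\kappa_LT_L(0)$. This gives the lower bound on $\Lambda_1$. The upper bound follows from $s\le\theta$ and $H_1\le T_{1/2}(0)\le\theta$.

For the $L_0$ penalty, $T_n(g)=\sqrt{2n(\gamma+g)}$, which gives (5). Adding $\lambda_0x$ to a penalty adds $\lambda_0$ to $s$ and to $H_L$. This proves the first three rows of Table 1.

For $\rho=\gamma x^q$, the unique minimizer $x_n$ in (3) solves
$$\{g+(1-q)\gamma x^q\}/x^2=n/2,$$
and $T_n'(g)=1/x_n$. The left side is decreasing, and doubling $x$ at least halves it. Hence $x_1\le2x_2$, so $2T_1-T_2$ is nondecreasing. Direct calculation gives
$$T_n(0)=n^{\zeta}\theta,\qquad \zeta=\frac{1-q}{2-q},\qquad \theta=\frac{2-q}{2-2q}[2\gamma(1-q)]^{1/(2-q)}.$$
Since $2-2^\zeta\le2^{-\zeta}$, we obtain $H_1=(2-2^\zeta)\theta$.

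For MCP and SCAD with $\tau\ge2$, the function $\chi(x)=\rho(x)-\lambda_0x+x^2/4$ is nondecreasing and is $o(x)$ at zero. Thus $T_{1/2}(0)=\lambda_0$. Applying (A.7) to $\chi$, with indices $1/2$ and $3/2$, gives $T_2-\lambda_0\le\sqrt3\,(T_1-\lambda_0)$. Therefore $2T_1-T_2\ge\lambda_0$ and $H_1=\lambda_0$. In these last two rows $s=0$. ∎

### A.5 Proof of Proposition 1

(a) The sequence $\beta$ has exactly $M$ jumps. A modification with at most $M$ jumps cannot lower the loss, and one with fewer raises it by at least $\gamma$. For $\rho=\gamma1\{x>0\}$, these are the only consequences of optimality used in Lemma 1 and in Steps 1–4. Every comparison sequence there has at most $M$ jumps, and no comparison claims a net saving of more than one jump. The same proof applies.

(b) Suppose the jump is missed, and use the setup of Section A.2. By mirroring, assume $b\ge m$. Then $P$ is uncut by (A.3). An $L_0$-fit has $a=\bar y_P$, so (A.2) gives $h\ge L\Delta/2$. Raising $P$ to $c$ removes a jump, so
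$$\gamma\le\Delta\sum_{t\in P}(m-y_t)\le\Delta h.$$
Hence $4\lambda^2=h^2\ge\gamma L/2$, contrary to the assumption.

(c) Use the same setup with $m=\{A(c)-A(a)\}/\Delta$. Mirroring, with $\mathcal B$ and $A$ reflected, lets us assume $b\ge m$. Raising a terminal part $P'$ of $P$ to $c$ changes the loss by $\Delta\sum_{t\in P'}(m-y_t)$. If $P$ is cut, take $P'=[l,k]$. By (A.2), neither the loss nor the number of jumps increases, contradicting uniqueness. If $P$ is uncut, take $P'=P$. The criterion changes by at most $2\lambda D-\gamma<0$. ∎

### A.6 Proof of Theorem 2

For a window $W=(k_0,k_1]$, consider the points $(k,\sum_{t\le k}y_t)$ with $k_0\le k\le k_1$. Call $W$ *thin* if they lie between two parallel lines at vertical distance $2\lambda$. We claim that every jump of $u^\lambda$ inside a thin window is a vertex of the convex hull of these points.

Let $u_k<b<u_{k+1}$, and for $j>k$ put
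$$\Gamma(j)=\sum_{t=k+1}^j(y_t-b)=\sum_{t=k+1}^j(u_t-b)+\lambda-z_j.$$
This is positive as long as $u$ stays above $b$. If that run ends at $j_0<k_1$, then $z_{j_0}=-\lambda$ and $\Gamma(j_0)>2\lambda$. A later $j\le k_1$ with $\Gamma(j)\le0$ would place point $j_0$ more than $2\lambda$ above the chord from $k$ to $j$, contrary to thinness. Together with its mirror image, this shows that a line of slope $b$ supports the hull only at $k$. Downward jumps are symmetric, and the claim follows.

For an $n$-step random walk with iid continuous increments, the number of edges of the convex minorant is distributed as a sum of independent Bernoulli$(1/i)$ variables, $1\le i\le n$ (Andersen 1954). Its second moment is $O(\log^2(2n))$, and it exceeds $x$ with probability at most $(n+1)2^{-x}$. The same holds for the concave majorant. This count is also the basis of hull pruning (Romano et al. 2026).

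Divide the segments of $\mu$ into at most $N/\lambda^2+K$ windows of length at most $2^{\lceil\log_2\lambda^2\rceil}$. Recursively halve every window that is not thin. Singletons are thin, so this terminates.

A potential window at depth $j$ has length at most $2^{1-j}\lambda^2$. By the Gaussian maximal inequality, it fails to be thin with probability at most $2\exp(-2^{j-2})$. A window below the top level is used only if its parent is not thin. Counting hull vertices and end-points, the Cauchy–Schwarz inequality bounds the expected contribution of each initial window by
$$C\log(2\lambda)\sum_{j\ge0}2^j\exp(-2^{j-4})=O(\log(2\lambda)).\qquad∎$$

### A.7 Proofs of Lemma 3 and Theorem 3

For Lemma 3, let $I=(k_0,k_1]$, and let $\Omega$ be the maximum of $\sqrt{|J|}\,|\bar y_J-\nu|$ over all intervals $J\subseteq I$. An interval of length at most $p$ is a test interval. For a longer $J$, take the least $j$ with $p2^j\ge|J|$. Then $J$ consists of a test interval and at most two remainders, each shorter than $2^j<2|J|/p$. Hence $\Omega\le\alpha_0\sqrt{2\gamma}+\sqrt{8/p}\,\Omega$, and so $\Omega\le\alpha\sqrt{2\gamma}$.

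The segments of the fit divide $I$ into $n\ge2$ pieces. The $n-2$ inner pieces are whole segments, fitted by their means. Setting them all to $\nu$ raises the loss by at most $(n-2)\alpha^2\gamma$ and removes at least $n-3$ jumps. Thus $n\le n_0:=2+1/(1-\alpha^2)$.

Refitting any piece $P'$ by its mean adds at most one jump. Its fitted value therefore satisfies $|\beta_{P'}-\bar y_{P'}|\le\sqrt{2\gamma/|P'|}$, and so $|\beta_{P'}-\nu|\le2\sqrt{2\gamma/|P'|}$. If an inner piece $P$ adjoins $P'$, moving $P$ to the value $\beta_{P'}$ removes a jump. Hence
$$\sqrt{2\gamma}\le\sqrt{|P|}\,|\bar y_P-\beta_{P'}|\le\sqrt{2\gamma}\,\big(\alpha+2\sqrt{|P|/|P'|}\big).$$
It follows that $|P'|\le\omega|P|$, where $\omega=4/(1-\alpha)^2$. Iterating, every inner piece has length at least $|I|/(n_0\omega^{n_0})$. An outer piece adjacent to the jump at $k$ has length $k-k_0$ or $k_1-k$. Proposition 1(b) now gives the lemma with $\delta=1/(9n_0\omega^{n_0})$. ∎

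For Theorem 3, Lemma 3 shows that Step 3 keeps every jump of every optimal segmentation. The algorithm is therefore exact.

*Cost of Steps 1–3.* In Step 1, maintain the interval of values $\nu$ allowed by (7), processing each test interval at its right end-point. With prefix sums this costs $O(N)$.

Pooling in Step 2 is valid by the fusion property. Johnson's (2013) algorithm solves the FLSA with arbitrary strictly convex quadratic losses in time linear in their number. Steps 2 and 3 therefore cost $O(N+\sum_j|S(u^{\lambda_j})|)$. Bound the $O(1)$ terms with $\lambda_j<1$ by $N$, and bound those with $\lambda_j>N$ by the count at $\lambda=N$. Theorem 2 then gives an expected cost of $O(N+K\log^2N)$.

*Number of quiet intervals.* Let Step 1 produce $X$ intervals. Each except the last, when extended by one point, contains a jump of $\mu$ or a test interval $J$ with $|\sum_{t\in J}\varepsilon_t|>\alpha_0\sqrt{2\gamma|J|}$. Alternate extended intervals are disjoint. Hence $X\le K+2Z$, where $Z$ is the largest number of disjoint test intervals with this property.

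Put $\sigma=2pN^{1-c_0\alpha_0^2}$. The Gaussian tail bound and independence on disjoint intervals give $\mathbb EZ\le\sigma$ and $\mathbb E\,Z(Z-1)\le\sigma^2$.

*Cost of Step 4.* With probability $1-O(N^{-3})$, every interval $J$ satisfies $|\sum_{t\in J}\varepsilon_t|\le\sqrt{10|J|\log N}$, and its noise path has $O(\log N)$ hull vertices. On this event, a window inside a segment of $\mu$ is thin at $\lambda_j$ whenever its length is at most $\max\{1,\delta c_02^j/10\}$.

The locations with $\lfloor\log_2d(k)\rfloor=j$ form at most $2X$ runs of length at most $2^j$. These can be divided into $O(X+K)$ such windows. By the claim in Section A.6, each window contributes $O(\log N)$ kept locations. Summing over $j$, the algorithm keeps $O((X+K)\log^2N)$ locations.

Off this event, Step 4 costs $O(N^2)$. Its expected cost is therefore
$$O\big((K^2+\sigma+\sigma^2)\log^4N\big).$$
Since $c_0\alpha_0^2>1/2$, this is $O(N+K^2\log^4N)$. ∎
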